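# Tight Limits on Approximate Inference in Random Fields with Coupled Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well MAP inference can be approximated in the edge-coupling model for image segmentation when there are many edge groups. For the truncated potential with unit weights, one graph cut gives ratio $\Delta$, the size of the largest group, and two graph cuts give ratio $|\mathcal G|$, the number of groups. We show that no polynomial-time algorithm achieves $\Delta^{1-\epsilon}$ or $|\mathcal G|^{1-\epsilon}$, even on 4-connected grids where both parameters are polynomially large, and that none achieves $n^{1/4-\epsilon}$ on $n$ pixels. Corresponding bounds hold for every concave coupling function. For Label $s$-$t$ Cut, the exponent in the known ratio $O(\sqrt{m/\mathrm{OPT}})$ is optimal. The only assumption is $\mathrm{FPT}\neq\mathrm{W[SAT]}$, which follows from $\mathrm{FPT}\neq\mathrm{W[1]}$. The reduction is deterministic and does not use the PCP theorem.

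## 1. Introduction

Figure-ground segmentation is often posed as MAP inference in a pairwise random field and solved by one graph cut [5]. Such a field charges for every boundary edge, so it tends to remove thin structures. Jegelka & Bilmes [17] addressed this by sorting the edges into groups and charging a concave function of the amount cut in each group. Kohli, Osokin & Jegelka [19] rewrote this energy as a deep random field with a hidden switch for each group. For truncated potentials this gives exact inference by $2^{|\mathcal G|}$ graph cuts. In their experiments, greedy search over the switches found the optimum as well.

The exact algorithm limits the model to a small vocabulary of boundary types. The success of greedy search suggests that this limit might be unnecessary. Does the explicit hidden-unit structure allow good approximate inference for any number of groups?

Earlier results leave a wide gap. Submodular edge costs given by a value oracle cannot be approximated within $o(\sqrt{n/\log n})$ [18], but that proof hides a cut inside the oracle and does not apply to explicit groups. The basic explicit case is Label $s$-$t$ Cut, which counts the groups met by the cut. On graphs with $m$ edges it can be approximated within $O(\sqrt m)$ [24] and, more precisely, $O(\sqrt{m/\mathrm{OPT}})$ [23]. It is NP-hard within $2^{(\log m)^{1-o(1)}}$ [10, 24], and the PCP of [9] raises this to $m^{1/(\log\log m)^{O(1)}}$ (see [15]). Both factors are $m^{o(1)}$.

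Polynomial lower bounds are known for linear relaxations [25], and under conjectures that already postulate a polynomial gap. For example, the Dense-vs-Random conjecture gives exponent $1/4$, in the number of sets, for the special case of Red-Blue Set Cover [6]. Gap-ETH gives an exponent that shrinks as the permitted running time grows [8]. With the optimum as parameter, exact label cut is W[2]-hard [11], and Marx [21] ruled out every ratio that depends on the optimum alone for the underlying monotone formula problem; see also [14].

In this work, we obtain polynomial lower bounds with sharp exponents from the parameterized hardness of an exact problem. (i) In terms of the group size $\Delta$, ignoring the coupling is optimal up to a factor $\Delta^\epsilon$, for every concave coupling function. (ii) In terms of the number of groups, trying just two settings of the switches is optimal up to a factor $|\mathcal G|^\epsilon$. (iii) On an $n$-pixel grid, the truncated potential is hard within $n^{1/4-\epsilon}$ and the square-root potential within $n^{1/8-\epsilon}$. (iv) For Label $s$-$t$ Cut, the ratio of [23] cannot be improved to $(m/\mathrm{OPT})^{1/2-\epsilon}$.

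The main tool is a way of committing to $k$ elements of $[N]$ with $O(\log N)$ bits, where the constant does not depend on $k$. Opening the commitment truthfully uses few edge groups. Opening it to many different values uses polynomially more.

## 2. Coupled Edges and Approximate Inference

Let $\mathcal V$ be a set of $n$ pixels. The edges are partitioned into a set $\mathcal E_0$ of ordinary edges and nonempty groups $\mathcal E_g$, $g\in\mathcal G$. The energy of $\mathbf x\in\{0,1\}^{\mathcal V}$ is

$$E(\mathbf x)=\sum_{i\in\mathcal V}\phi_i(x_i)+\sum_{ij\in\mathcal E_0}\theta_{ij}|x_i-x_j|+\sum_{g\in\mathcal G}F\Big(\sum_{ij\in\mathcal E_g}|x_i-x_j|\Big),\tag{1}$$

where $\phi_i,\theta_{ij}\ge0$. The function $F$ is concave and nondecreasing on $[0,\infty)$, with $F(0)=0$ and $F(1)=1$. This is the model of [19] with unit weights on the coupled edges and, as in their experiments, one linearly penalized edge type.

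Let $\Delta=\max_g|\mathcal E_g|$. For $z\ge1$, let $\kappa(z)=z/F(z)$ be the discount on $z$ edges of one group. The function $\kappa$ is nondecreasing, and

$$\kappa(cz)\le c\,\kappa(z)\qquad(c\ge1).\tag{2}$$

The *truncated potential* is $F(z)=\min\{z,1\}$, for which $\kappa(z)=z$. It equals $\min_{h\in\{0,1\}}(hz+1-h)$. Fixing the switch $h_g$ of each group therefore leaves an ordinary graph cut problem [19].

### 2.1. Two Baselines and the Main Results

**Proposition 1.** *Replacing $F$ by the identity and computing one graph cut gives a $\kappa(\Delta)$-approximation. For the truncated potential, the better of the solutions for $\mathbf h\equiv1$ and $\mathbf h\equiv0$ is a $|\mathcal G|$-approximation.*

*Proof.* For integers $0\le z\le\Delta$ we have $F(z)\le z\le\kappa(\Delta)F(z)$, which gives the first claim. If an optimal labeling cuts no coupled edge, then $\mathbf h\equiv1$ finds an optimum. Otherwise the optimum is at least $C+1$, where $C$ is the minimum of the first two sums in (1) taken together. The solution for $\mathbf h\equiv0$ costs at most $C+|\mathcal G|$. ∎

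**The assumption.** A *monotone formula* is a tree of AND and OR gates with variables at its leaves. A set of variables *satisfies* it if making exactly those variables true makes it true. Our source problem asks, for a monotone formula $\Phi$ with $s$ leaves and an integer $k\ge1$, whether $\Phi$ has a satisfying set of size at most $k$.

We assume that this cannot be decided in time $f(k)s^{O(1)}$ for any computable $f$. The problem is W[SAT]-complete [1], so the assumption is $\mathrm{FPT}\ne\mathrm{W[SAT]}$. It contains Hitting Set, so the assumption follows from $\mathrm{FPT}\ne\mathrm{W[1]}$, and also from $\mathrm{FPT}\ne\mathrm{W[2]}$.

**Theorem 1.** *Assume $\mathrm{FPT}\ne\mathrm{W[SAT]}$. Fix $F$ and $\epsilon>0$, and let $P$ be any one of the parameters $\Delta$, $|\mathcal G|$ and $n^{1/4}$. No polynomial-time algorithm minimizes (1) on 4-connected grids within a factor*

$$\kappa(P)/P^{\epsilon}.$$

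*This remains true on instances with $\Delta,|\mathcal G|\ge n^{\delta}$, for some $\delta=\delta(\epsilon)>0$.*

In Label $s$-$t$ Cut, every edge has a label. The task is to find the fewest labels whose edges, when removed, separate two given terminals.

**Theorem 2.** *Assume $\mathrm{FPT}\ne\mathrm{W[SAT]}$ and fix $\epsilon>0$. On simple series-parallel graphs with $m$ edges and label set $\mathcal G$, no polynomial-time algorithm approximates Label $s$-$t$ Cut within any of the factors*

$$(m/\mathrm{OPT})^{1/2-\epsilon},\qquad|\mathcal G|^{1-\epsilon},\qquad m^{1/4-\epsilon}.$$

Section 3 draws formulas on grids, and Section 4 builds the commitment. Section 5 combines them and proves both theorems.

## 3. Grid Representations for Monotone Formulas

We use a grid version of the classical correspondence between formulas and series-parallel networks. The formulas we construct may also have the constants *true* and *false* as leaves.

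A *board* is a rectangular grid of pixels in which every edge is *rigid*, is *free*, or carries a variable. Only horizontal edges carry variables. The vertical edges of the first and last columns are rigid. The *height* is the number of rows, and the *width* is the number of edges in a row.

A labeling $\mathbf x$ is *admissible* if it is 1 on the first column, is 0 on the last, and cuts no rigid edge. Let $Z(\mathbf x)$ be the set of variables on edges with left end 1 and right end 0. A board *realizes* a formula $\Lambda$ if two conditions hold:

* **(R1)** For every admissible $\mathbf x$, the set $Z(\mathbf x)$ satisfies $\Lambda$.
* **(R2)** For every $Z$ satisfying $\Lambda$, there is an admissible $\mathbf x$ with $Z(\mathbf x)\subseteq Z$ that changes value exactly once in each row.

**Lemma 1.** *Boards of equal width can be combined into a board for the AND of their formulas, with the heights added. Boards of equal height can be combined into a board for the OR, with the widths added. A formula with $\ell$ leaves has a board of height and width $\ell$. These constructions use one variable-carrying edge for each occurrence of a variable.*

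*Proof.* For an AND, stack the boards. Make the new vertical edges rigid in the first and last columns and free elsewhere. A labeling is then admissible exactly when its restriction to each board is admissible. This gives (R1) and (R2).

For an OR, place the boards side by side, identifying the last column of each with the first column of the next. An admissible labeling is constant on each shared column. Some board therefore has 1 on its first column and 0 on its last, which gives (R1). For (R2), label one board whose formula is satisfied, and put 1 to its left and 0 to its right.

A leaf is a single edge. It carries the variable, or is rigid for *false*, or is free for *true*. We can widen a board by taking its OR with an AND of *false* leaves, and heighten it by taking its AND with an OR of *true* leaves. The bound for $\ell$ leaves now follows by induction. At an AND gate, pad the children to width $\ell$ and stack them. At an OR gate, pad them to height $\ell$ and place them side by side. ∎

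**From boards to energies.** Given a board with $n$ pixels, let the edges carrying each variable form a group. Give rigid edges the ordinary weight $n$ and free edges weight 0. Add a unary penalty $n$ for label 0 in the first column and for label 1 in the last. Every labeling of energy below $n$ is then admissible, so by (R1),

$$E(\mathbf x)<n\ \Longrightarrow\ Z(\mathbf x)\text{ satisfies }\Lambda\text{ and }|Z(\mathbf x)|\le E(\mathbf x).\tag{3}$$

Conversely, suppose that the height is at most $H$ and that $\Lambda$ has a satisfying set of size at most $K$, where $K>0$. The labeling in (R2) cuts at most $H$ coupled edges, which lie in at most $K$ groups. Jensen's inequality and $F(0)=0$ give

$$\min_{\mathbf x}E(\mathbf x)\le K\,F(H/K).\tag{4}$$

**Asymmetric potentials.** Statements (3) and (4) also hold if each coupled edge contributes $(x_i-x_j)_+$, where $i$ is its left end. Our lower bounds thus cover the directed potentials of [17, 19] too.

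## 4. Short Commitments to Many Symbols

Fix rationals $a,b>1$ with $1/a+1/b=1$. Let $1/\eta\ge2$ be an integer, let $q=2^{4/\eta^2}$, and let $\mathbb F$ be the field with $q$ elements. Logarithms are to base 2.

### 4.1. One Stage

We need a bipartite graph made of $k$ large induced matchings, that is, a Ruzsa–Szemerédi graph [22]. Dense examples are unnecessary, and a variant of the hypercube example suffices (see [12]). Induced matchings have been used to keep simultaneous transmissions from interfering [4]. Cancellations like the one in Lemma 3 appear in coded caching [20] and in amortized disclosure of secrets [3].

**Lemma 2.** *For every $k$ there are an integer $M$, sets $A,B$ with $|A|=aM$ and $|B|=bM$, and bijections $\pi_r:S_r\to W_r$ for $r\in[k]$, where $S_r\subseteq A$ and $W_r\subseteq B$ have size $M$, such that*

$$r'\ne r\ \text{ and }\ e\in W_r\cap W_{r'}\quad\Longrightarrow\quad\pi_{r'}^{-1}(e)\notin S_r.\tag{5}$$

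*Proof.* Take a finite alphabet $I\sqcup J$ in which $I$ holds a $1/a$ fraction of the letters and $J$ a $1/b$ fraction. Among the words $(c_0,\dots,c_k)$, define

$$A=\{c_0\in J\},\quad B=\{c_0\in I\},\quad S_r=\{c_0\in J,\ c_r\in I\},\quad W_r=\{c_0\in I,\ c_r\in J\}.$$

Let $\pi_r$ exchange letters 0 and $r$. Then $|S_r|=|A|/a$ and $|W_r|=|B|/b$, and these are equal because $\pi_r$ is a bijection. A word $e\in W_r$ has its letter $r$ in $J$, and $\pi_{r'}^{-1}$ does not move that letter. This proves (5). ∎

Call the elements of $Q=\mathbb F^M$ *symbols*, those of $\mathbb F^A$ *questions*, and those of $\mathbb F^B$ *answers*. Fix an ordering of each $S_r$, so that a symbol can be indexed by $S_r$. For a question $\beta$ and an answer $\alpha$, the *opening of slot $r$ to the symbol $y$* is the vector $\lambda_r(y,\beta,\alpha)\in\mathbb F^A$ given by

$$\lambda_r(y,\beta,\alpha)_c=\begin{cases}\beta_c,&c\notin S_r,\\ \alpha_{\pi_r(c)}-y_c\beta_c,&c\in S_r.\end{cases}\tag{6}$$

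The next two lemmas are the source of the gap. An answering rule can make the openings to $k$ chosen symbols forget $M$ coordinates of the question. But under any rule, the openings to most symbols forget almost nothing.

**Lemma 3.** *For any $y^1,\dots,y^k\in Q$ there is a map $\mu:\mathbb F^A\to\mathbb F^B$ such that, for every $r$, the opening $\lambda_r(y^r,\beta,\mu(\beta))$ depends only on the coordinates of $\beta$ outside $S_r$.*

*Proof.* Write $y^r$ along the edges of matching $r$, and let $\mu$ be multiplication by the resulting matrix:

$$\mu(\beta)_e=\sum_{r':\,e\in W_{r'}}y^{r'}_{\pi_{r'}^{-1}(e)}\,\beta_{\pi_{r'}^{-1}(e)}.$$

Let $c\in S_r$ and $e=\pi_r(c)$. The subtraction in (6) cancels the term $r'=r$. By (5), all other terms read $\beta$ outside $S_r$. ∎

For an arbitrary map $\mu:\mathbb F^A\to\mathbb F^B$, call $y$ *lossy* for $(\mu,r,\beta)$ if more than $q^{2\eta M}$ questions $\beta'$ satisfy

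$$\lambda_r(y,\beta',\mu(\beta'))=\lambda_r(y,\beta,\mu(\beta)).\tag{7}$$

**Lemma 4.** *For every $\mu$, $r$ and $\beta$, at most $|Q|^{1-\eta}$ symbols are lossy.*

*Proof.* We count collisions, as in the leftover hash lemma [16]. Choose $y$ uniformly from $Q$. A solution $\beta'$ of (7) agrees with $\beta$ outside $S_r$. If it differs from $\beta$ in $d$ coordinates of $S_r$, then (7) determines $y_c$ in each of them, so (7) holds with probability at most $q^{-d}$. The expected number of solutions is therefore at most

$$\sum_{d=0}^M\binom Md(q-1)^dq^{-d}\le2^M\le q^{\eta M}.$$

By Markov's inequality, $y$ is lossy with probability at most $q^{-\eta M}=|Q|^{-\eta}$. ∎

### 4.2. Many Stages

We encode each element of $[N]$ as a string of symbols and commit to one position at a time. Only a few elements may have many lossy symbols, and the rate of the code must not depend on $k$. We use concatenation, as is standard for list-recoverable codes [13], and include the proof to track the constants.

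**Lemma 5.** *For every $N$ above a computable bound depending on $k,a,\eta$, one can construct an integer $T$ and strings $(y_1(v),\dots,y_T(v))\in Q^T$, for $v\in[N]$, with these properties:*

1. *$N^{4/\eta^3}\le|Q|^T\le N^{6/\eta^3}$.*
2. *For any sets $D_1,\dots,D_T\subseteq Q$ of size at most $|Q|^{1-\eta}$, at most $N^{1/(4k)}$ elements $v$ have $y_t(v)\in D_t$ for more than $2\eta T$ values of $t$.*

*For fixed $a$ and $\eta$, the construction takes time $f(k)N^{O(1)}$ with $f$ computable.*

*Proof.* Choose $T_0$ so that $R=4^{MT_0}$ is at least $(|Q|+1)^{12k/\eta}$. By the choice of $q$, we have $|Q|^{\eta^2T_0}=R^2$.

*Inner code.* Draw $R$ independent uniform words from $Q^{T_0}$. Given $T_0$ sets of size at most $|Q|^{1-\eta}$, call a word *bad* if more than $\eta T_0$ of its symbols lie in the corresponding sets. Each word is bad with probability at most

$$2^{T_0}|Q|^{-\eta^2T_0}=2^{T_0}/R^2.$$

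The probability that at least $|Q|+1$ of the words are bad is thus at most

$$(2^{T_0}/R)^{|Q|+1}\le2^{-T_0(|Q|+1)}.$$

There are at most $2^{|Q|T_0}$ choices of the sets. Hence some list of $R$ words has at most $|Q|$ bad entries for every choice. Exhaustive search finds such a list in time independent of $N$.

*Outer code.* Let $N\ge R$, and put

$$L=\Big\lceil\frac{2\log N}{\eta\log R}\Big\rceil\le\frac{3\log N}{\eta\log R}.$$

Greedily select words of $[R]^L$ that pairwise agree in fewer than $\eta L$ positions. Each selected word excludes at most $2^LR^{(1-\eta)L}$ words, so we can select at least $R^{\eta L}2^{-L}\ge R^{\eta L/2}\ge N$ of them. This takes time $N^{O(1/\eta)}$.

Assign one outer word to each $v$, and replace each of its letters by the corresponding inner word. Then $T=LT_0$ and $|Q|^T=R^{2L/\eta^2}$, which gives property 1.

If $y_t(v)\in D_t$ for more than $2\eta T$ values of $t$, then more than $\eta L$ of the $L$ blocks of $v$ are bad. The positions of the bad blocks and the outer letters in them determine $v$. Each block is either not bad or has one of at most $|Q|$ bad letters. The number of such $v$ is therefore at most $(|Q|+1)^L\le N^{1/(4k)}$. ∎

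## 5. Hard Instances for MAP Inference

All our lower bounds are points on a single trade-off.

**Theorem 3.** *Fix rationals $a,b>1$ with $1/a+1/b=1$, and a rational $\gamma>0$. From a monotone formula $\Phi$ with $s$ leaves and an integer $k$, one can compute in time $f(k)s^{O(1)}$ an integer $w$ with $w^\gamma\ge2$, a monotone formula $\Lambda$ over a variable set $\mathcal G$, and a board realizing $\Lambda$, such that:*

1. *If $\Phi$ has a satisfying set of size at most $k$, then $\Lambda$ has one of size at most $w^{a-1+\gamma}$.*
2. *Otherwise, every satisfying set of $\Lambda$ has size at least $w^{a-\gamma}$.*
3. *We have $w^a\le|\mathcal G|\le w^{a+\gamma}$. Each variable occurs between $w^b$ and $w^{b+\gamma}$ times, in $\Lambda$ and on the board.*
4. *The board has between $w^a$ and $w^{a+\gamma}$ rows, and between $w^b$ and $w^{b+\gamma}$ columns.*

*Proof.* Use Section 4 with $\eta\le\gamma/6$. Let $N=\max\{s,N_0\}$, where $N_0\ge\max\{k,2\}$ is large enough that Lemma 5 applies and that

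$$\#\{\text{primes }p\le N^{1/k}\}>kN^{1/(2k)}\log N\tag{8}$$

for all $N\ge N_0$. By Chebyshev's estimate, such an $N_0$ is computable from $k$. Name the variables of $\Phi$ by elements of $[N]$, take the code of Lemma 5, and set $w=|Q|^T=q^{MT}$. Then

$$k\le N\le w^\eta,\qquad2^T\le w^\eta,\qquad w\le N^{6/\eta^3}.\tag{9}$$

In particular, $w^\gamma\ge2$.

**Construction.** There are $w^a$ question sequences $\boldsymbol\beta=(\beta_1,\dots,\beta_T)$ and $w^b$ answer sequences $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_T)$. Let $\mathcal G=[k]\times(\mathbb F^A)^T$. Opening slot $r$ to the element $v$ produces the variable

$$g(r,v,\boldsymbol\beta,\boldsymbol\alpha)=\Big(r,\ \big(\lambda_r(y_t(v),\beta_t,\alpha_t)\big)_{t=1}^T\Big).\tag{10}$$

For a prime $p$ and residues $\boldsymbol\rho\in\mathbb Z_p^k$, obtain $\Phi_{p,\boldsymbol\rho}(\boldsymbol\beta,\boldsymbol\alpha)$ from $\Phi$ by replacing each leaf $v$ with an OR of $k$ leaves. The $r$-th of these is $g(r,v,\boldsymbol\beta,\boldsymbol\alpha)$ if $v\equiv\rho_r\pmod p$, and is *false* otherwise. Define

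$$\Gamma(\boldsymbol\beta,\boldsymbol\alpha)=\bigwedge_{\text{primes }p\le N^{1/k}}\ \ \bigvee_{\boldsymbol\rho\in\mathbb Z_p^k}\Phi_{p,\boldsymbol\rho}(\boldsymbol\beta,\boldsymbol\alpha),\tag{11}$$

$$\Lambda=\bigwedge_{\beta_1}\bigvee_{\alpha_1}\cdots\bigwedge_{\beta_T}\bigvee_{\alpha_T}\Gamma(\boldsymbol\beta,\boldsymbol\alpha).\tag{12}$$

Formula (11) is Marx's hashing construction [21]. On its own it gives a gap of $N^{\Theta(1/k)}$. The commitment in (12) removes $k$ from the exponent.

**Size.** The shape of $\Gamma$ does not depend on $(\boldsymbol\beta,\boldsymbol\alpha)$. It has $\ell\le N^{1/k}\cdot N\cdot sk\le N^4$ leaves. By Lemma 1, $\Lambda$ has a board of height $\ell w^a$ and width $\ell w^b$. Together with (9), this gives property 4.

Next, $|\mathcal G|=kw^a$. Fix a nonconstant leaf position of $\Gamma$, with slot $r$ and element $v$, and fix a variable $g$ with first entry $r$. To make (10) equal $g$, we may choose each $\beta_t$ freely on $S_r$ and each $\alpha_t$ freely outside $W_r$. All other coordinates are then forced. This gives exactly $w^b$ pairs $(\boldsymbol\beta,\boldsymbol\alpha)$. Each slot has between 1 and $\ell$ nonconstant leaf positions, so property 3 follows.

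By (9), the output has size $N^{O(1)}$, with an exponent depending only on $a$ and $\gamma$. This gives the running time.

**Completeness.** Let $\{v_1,\dots,v_k\}$ satisfy $\Phi$, with repetitions allowed. At stage $t$, answer by the map of Lemma 3 for the symbols $y_t(v_1),\dots,y_t(v_k)$. Denote the resulting answers by $\boldsymbol\alpha(\boldsymbol\beta)$, and put

$$Z=\{g(r,v_r,\boldsymbol\beta,\boldsymbol\alpha(\boldsymbol\beta)):r\in[k],\ \boldsymbol\beta\in(\mathbb F^A)^T\}.$$

For any $\boldsymbol\beta$ and $p$, the choice $\rho_r=v_r\bmod p$ makes the replacement of every leaf $v_r$ true. Hence $Z$ satisfies $\Lambda$. By Lemma 3, the variable used for slot $r$ depends only on the coordinates of the questions outside $S_r$. Therefore

$$|Z|\le k\,q^{(a-1)MT}=kw^{a-1}\le w^{a-1+\gamma}.$$

**Soundness.** Suppose that $\Phi$ has no satisfying set of size at most $k$, and let $Z$ satisfy $\Lambda$. Select a true child at every true OR gate in (12). This defines answering rules

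$$\alpha_t=\mu_t(\beta_1,\dots,\beta_t)$$

such that $Z$ satisfies $\Gamma(\boldsymbol\beta,\boldsymbol\alpha(\boldsymbol\beta))$ for every $\boldsymbol\beta$. We show that each $\boldsymbol\beta$ can be recovered from one member of $Z$ and a little further information.

*Step 1: some slot is opened to many elements.* Fix $\boldsymbol\beta$, and let

$$U_r=\{v\in[N]:g(r,v,\boldsymbol\beta,\boldsymbol\alpha(\boldsymbol\beta))\in Z\}.$$

Suppose that $|U_r|\le N^{1/(4k)}$ for all $r$. There are then at most $kN^{1/(2k)}$ differences between distinct members of the same $U_r$, and each has at most $\log N$ prime divisors. By (8), some prime $p\le N^{1/k}$ divides none of them. For this $p$ and any $\boldsymbol\rho$, each $U_r$ contains at most one $v$ with $v\equiv\rho_r\pmod p$. So at most $k$ variables of $\Phi$ have true replacements, and $\Phi_{p,\boldsymbol\rho}$ is false for every $\boldsymbol\rho$. This contradicts the truth of $\Gamma$. Hence $|U_r|>N^{1/(4k)}$ for some $r$.

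*Step 2: one of these openings is rarely lossy.* Let $D_t$ be the set of symbols that are lossy for

$$\big(\mu_t(\beta_1,\dots,\beta_{t-1},\,\cdot\,),\ r,\ \beta_t\big).$$

Lemma 4 gives $|D_t|\le|Q|^{1-\eta}$. These sets depend on $\boldsymbol\beta$, but Lemma 5 holds for every choice of sets. There is therefore a $v\in U_r$ for which

$$\mathcal T=\{t:y_t(v)\in D_t\}$$

has at most $2\eta T$ elements. Choose one such pair $(r,v)$ for each $\boldsymbol\beta$. Assign to $\boldsymbol\beta$ the *record* $(g,v,\mathcal T)$, where $g=g(r,v,\boldsymbol\beta,\boldsymbol\alpha(\boldsymbol\beta))\in Z$. There are at most $|Z|\,N\,2^T$ records.

*Step 3: few sequences share a record.* We proceed stage by stage, as in the analysis of block sources [7]. Fix a record, which determines $r$. Fix also a prefix $\beta_1,\dots,\beta_{t-1}$ of some sequence with that record. The map

$$\beta\ \longmapsto\ \lambda_r\big(y_t(v),\ \beta,\ \mu_t(\beta_1,\dots,\beta_{t-1},\beta)\big)$$

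is now determined. Here we use the alternation in (12): an answer cannot depend on later questions.

The variable $g$ specifies the value of this map at $\beta_t$. That value has at most $q^M$ preimages, because the opening reveals all coordinates outside $S_r$. If $t\notin\mathcal T$, it has at most $q^{2\eta M}$ preimages. The number of sequences with the given record is therefore at most

$$q^{2\eta MT}\,q^{M|\mathcal T|}\le w^{4\eta}.$$

Counting all question sequences and using (9), we obtain

$$w^a\le|Z|\,N\,2^T\,w^{4\eta}\le|Z|\,w^{6\eta}.$$

Thus $|Z|\ge w^{a-\gamma}$. ∎

### 5.1. Segmentation Energies

*Proof of Theorem 1.* Fix a rational $0<\gamma\le\epsilon/5$. Apply Theorem 3 with the choice below, the other exponent being determined by $1/a+1/b=1$.

| Parameter $P$ | Choice |
|---|---|
| $\Delta$ | $b=1+\gamma$ |
| $\lvert\mathcal G\rvert$ | $a=1+\gamma$ |
| $n^{1/4}$ | $a=2$ |

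Turn the board into an energy as in Section 3. In each case, properties 3 and 4 give $w\le P\le w^{1+2\gamma}$. They also give $\Delta,|\mathcal G|\ge n^\delta$ for $\delta=1/(a+b+2\gamma)$. By (2),

$$\kappa(P)/P^\epsilon\le w^{2\gamma-\epsilon}\kappa(w).$$

If $(\Phi,k)$ is a yes-instance, then (4) with $H=w^{a+\gamma}$ and $K=w^{a-1+\gamma}$ bounds the optimum by $w^{a-1+\gamma}F(w)$. An algorithm with the stated ratio returns a labeling $\mathbf x$ with

$$E(\mathbf x)\le w^{2\gamma-\epsilon}\kappa(w)\cdot w^{a-1+\gamma}F(w)=w^{a+3\gamma-\epsilon}<w^{a-\gamma}<n.$$

By (3), $Z(\mathbf x)$ is a satisfying set of $\Lambda$ of size less than $w^{a-\gamma}$. In a no-instance there is no such set. Inspecting $Z(\mathbf x)$ therefore decides $(\Phi,k)$ in time $f(k)s^{O(1)}$, contrary to the assumption. ∎

### 5.2. Label Cuts

*Proof of Theorem 2.* We may assume that $\epsilon<1/4$ is rational. Apply Theorem 3 with $\gamma=\epsilon/5$, and simplify $\Lambda$ to remove its *false* leaves. If the whole formula becomes false, then $(\Phi,k)$ is a no-instance.

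Otherwise, turn each leaf into a path of two edges labeled by its variable. Compose in parallel at AND gates and in series at OR gates. The resulting graph is simple and series-parallel. By induction, a set of labels separates its terminals exactly when it satisfies $\Lambda$. Property 3 gives $m\le2w^{a+b+2\gamma}\le w^{a+b+3\gamma}$.

In a yes-instance, $\mathrm{OPT}\le w^{a-1+\gamma}$. We bound $\log_w$ of the size of the solution returned under each ratio.

* For $(m/\mathrm{OPT})^{1/2-\epsilon}$, take $b=1+2\epsilon$. The solution has size at most $m^{1/2-\epsilon}\,\mathrm{OPT}^{1/2+\epsilon}$, so the bound is
$$(a+b+3\gamma)(\tfrac12-\epsilon)+(a-1+\gamma)(\tfrac12+\epsilon)\le a+2\gamma-\epsilon.$$
* For $|\mathcal G|^{1-\epsilon}$, take $a=1+\gamma$. The bound is
$$(a+\gamma)(1-\epsilon)+a-1+\gamma\le a+3\gamma-\epsilon.$$
* For $m^{1/4-\epsilon}$, take $a=b=2$. The bound is
$$(4+3\gamma)(\tfrac14-\epsilon)+1+\gamma\le a+2\gamma-4\epsilon.$$

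Each bound is below $a-\gamma$. By property 2, the size of the returned solution decides $(\Phi,k)$. ∎

## 6. Conclusions and Discussion

We have shown that explicit, disjoint edge groups on a pixel grid already cause polynomial inapproximability, with optimal exponents in several natural parameters.

**Implications for cooperative cuts.** By Proposition 1 and Theorem 1, the ratio $\Delta/F(\Delta)$ of a plain graph cut is optimal up to $\Delta^\epsilon$ for every concave $F$. The hard instances are artificial, so this does not conflict with the good performance of greedy search in [19]. It shows that an explanation of that performance for large vocabularies must use properties of the data, or of the way edges are clustered.

**What remains open.** As a function of $m$ alone, the approximation exponent of Label $s$-$t$ Cut lies between $1/4$ and $1/2$. We have not closed this gap. We also do not prove NP-hardness of these ratios, since the gadget of Lemma 2 grows exponentially with $k$.

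**Implications beyond segmentation.** The proof of Theorem 2 gives the same three bounds for Minimum Monotone Satisfying Assignment [2] on formulas with $m$ leaves and variable set $\mathcal G$. Exchanging series and parallel composition gives them for Minimum Label $s$-$t$ Path on series-parallel graphs. In particular, for formulas of unrestricted depth, the exponent $1/4$ needs no average-case conjecture.

**Deep models.** In the deep field of [19], inference is easy once the top layer of switches is fixed. Enumerating all $2^{|\mathcal G|}$ settings gives the optimum. For the unit-weight truncated potential, trying only the two constant settings gives ratio $|\mathcal G|$. Under our assumption, no polynomial-time rule for choosing the switches improves that exponent.
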